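# Geometry vs. Information: Does KNN-Shapley Depend on the Embedding?

Claude

*Autonomous unpublished manuscript*

## Abstract

The KNN-Shapley value scores training points by their nearest-neighbor ranks in a pre-trained feature space. Jia et al. observed that the choice of this space makes little difference. This is surprising, because nearest-neighbor lists favor some points over others, and each embedding has its own favorites.

*Why should the geometry drop out? Does it always?* We trace the effect to a deterministic property of Euclidean ranks. Let each of $n$ points in $\mathbb R^d$ give weight $1/k$ to its $k$th nearest neighbor, for every $k$. We prove that almost every point receives total weight $(1+o(1))\log n$, provided that $d$ is fixed and the ratio of the largest to the smallest distance is $\exp(n^{o(1)})$. No randomness or regularity is assumed. It follows that, to leading order, KNN-Shapley depends on an embedding only through the label information it retains, even when the features have no density. The condition on distances is sharp already in the plane, where we construct a lossless embedding that changes the values at leading order. For polynomially bounded distance ratios, we show that the critical dimension is $\Theta(\log\log n)$.

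## 1. Introduction

Data importance scores are used to decide which examples to inspect, keep or pay for. A scalable way to obtain them is to embed the data with a pre-trained network and compute the Shapley value of a $K$-nearest-neighbor (KNN) classifier on the features [1, 2]. The scores should then describe the data more than the network. Jia et al. [1, Section 4.4] compared five networks and found nearly the same downstream performance. Their theory treats a fixed feature space and does not address this finding.

We study it through two questions.

**Q1: Hubs vs. Shapley?** A point matters to a KNN classifier only if it appears in neighbor lists. The number of such appearances varies from point to point, especially in high dimension [3, 4]. Two lines of work control it.

**A. Worst-case bounds.** Stone's lemma [5] says that a point is among the $k$ nearest neighbors of at most $C_dk$ others. It holds for every point set, but leaves room for a constant-factor bias.

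**B. Limits under a density.** For samples from a density, the normalized measure of a Voronoi cell has a universal limit law [6]. Normalized neighbor counts also converge as $k$ grows [7]. These results use the fact that a density is locally almost uniform. Learned features often have no density, and can have clusters at every scale.

KNN-Shapley combines all list lengths $k$. *Does this combination remove the bias for arbitrary point sets?*

**Q2: One Embedding vs. Another?** Large-sample expansions of Shapley values have recently been obtained for smooth utilities. Tamine et al. [8] find a leading term of order $(\log N)/N$ for smooth functions of kernel mean embeddings. Liu et al. [9] find a population limit for penalized risk minimization and gradient flow. Both differentiate the utility, so neither covers a utility built from ranks. *If two embeddings retain the same label information, must their KNN-Shapley values agree?*

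**Technical Contributions.**

- We bound the variance of the total reciprocal rank received by a point, for every finite Euclidean set. In fixed dimension and with polynomial distance ratio, the bound is $O(\log n\,(\log\log n)^2)$. Stone's lemma, the best general bound we know of, gives $O(\log^2 n)$. That is the order of the squared mean, so it implies no concentration.
- We deduce the leading term of KNN-Shapley under a moment condition on logarithms of distances. No density, manifold structure or smoothness is needed. The term depends only on the class posterior.
- We give constructions showing that the conditions on the distance ratio, the moments and the dimension are needed. The variance bound is optimal up to $\log\log n$ factors.

## 2. Background: KNN-Shapley over Feature Embeddings

Let $D=\{z_i\}_{i=1}^N$ be the training set, where $z_i=(x_i,y_i)$ and the labels lie in a finite set. There are $M$ validation points. An embedding is a measurable map $\Phi$ from inputs to $\mathbb R^d$, and distances are Euclidean distances between embedded inputs. We write $H_k=\sum_{i\le k}1/i$ and $\log^+t=\max\{0,\log t\}$. The letter $C$ denotes positive absolute constants.

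### 2.1 The KNN-Shapley Value

Fix $K\le N$ and a validation point. The utility of $S\subseteq D$ is $1/K$ times the number of correct labels among the $\min\{K,|S|\}$ members of $S$ nearest to that point. Its Shapley value has a closed form, obtained by unrolling the recursion in [2].

**Theorem 1** (Jia et al. [2]). *Let $I_i$ indicate that the $i$th nearest training point has the validation label. The Shapley value of that training point is*

$$s_i=\frac{I_i}{\max\{i,K\}}-\sum_{j=\max\{i,K\}+1}^N\frac{I_j}{j(j-1)}.\tag{1}$$

The KNN-Shapley value $\nu_\Phi(z)$ is the average of this quantity over the validation points.

### 2.2 Ranks and Hubs

Let $\mathcal X\subset\mathbb R^d$ consist of $n\ge3$ distinct points. Its *spread* $\Delta$ is the largest pairwise distance divided by the smallest. Each $c\in\mathcal X$ lists the other points by increasing distance, breaking ties arbitrarily. Let $r(c,x)$ be the position of $x$ in this list, with $r(c,c)=0$. Put

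$$B_k(c)=\{x:1\le r(c,x)\le k\},\qquad O_k(x)=|\{c:x\in B_k(c)\}|.$$

The mean of $O_k$ is $k$, and points with large $O_k$ are called hubs. Taking one large $k$ does not remove the imbalance. Place tight clusters of $s$ points at $0$, $1$ and $3$ on a line, and let $k=2s-1$. Then $O_k$ equals $2s-1$, $3s-1$ and $s-1$ on the three clusters. Distant copies make $n/k$ as large as we like.

The leave-one-out value of KNN uses just one such scale, since a validation point credits only its $K$ nearest neighbors [1, Lemma 1].

## 3. Theoretical Comparison Between Embeddings

We use two performance metrics. The first isolates the geometry, and the second concerns the values themselves. Proofs are in the appendix.

### 3.1 Performance Metric 1: Equal Exposure

By (1), a validation point gives its $i$th neighbor a weight of about $1/i$, multiplied by a factor that depends on labels. We first study these weights alone, with every point serving as a query for the others.

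**Definition 1.** *The exposure of $x\in\mathcal X$ is*

$$h(x)=\sum_{c\ne x}\frac1{r(c,x)}.$$

*Its mean over $\mathcal X$ is $H=H_{n-1}$. Its variance is $\sigma^2(\mathcal X)=\frac1n\sum_x(h(x)-H)^2$.*

Our main result says that exposure is nearly constant.

**Theorem 2.** *For every $\mathcal X\subset\mathbb R^d$ and every way of breaking ties,*

$$\sigma^2(\mathcal X)\le16\cdot9^d\,HA\Big(1+\log^+\frac HA\Big),\qquad A=1+d\log33+\log(1+\log_2\Delta).$$

*If $d=1$, then $\sigma^2(\mathcal X)\le2H$ regardless of the spread.*

In fixed dimension, $\log\Delta=n^{o(1)}$ gives $A=o(H)$ and hence $\sigma=o(H)$. All but $o(n)$ points then have exposure $(1+o(1))\log n$. This covers every set whose coordinates are integers with $n^{o(1)}$ bits.

A point can therefore be a hub at any particular scale, but only a vanishing fraction of points can keep a net advantage across scales. In the proof, correlations between scales come from short neighbor links that cross the boundaries of large neighbor balls. We show that a typical point is close to the boundaries of few such balls, in a suitable weighted count.

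### 3.2 Performance Metric 2: Value Agreement

Now let the training and validation points be independent copies of $(X,Y)$. Ties are broken by independent uniform tags attached to the points.

**Definition 2.** *An embedding $\Phi$ is regular if, for an independent copy $X'$ of $X$,*

$$\mathbb E\,\big|\log\|\Phi(X)-\Phi(X')\|\big|^p<\infty\quad\text{for every }p\ge1.\tag{2}$$

For example, (2) holds if the features are bounded and balls of radius $t$ have probability $O(t^a)$ for some $a>0$. This includes bounded densities on compact manifolds, Cantor-type measures, and finite mixtures of such laws with different dimensions.

Let $\eta_\Phi(x)$ be the vector of class probabilities given $\Phi(X)=\Phi(x)$, and define

$$\psi_\Phi(x,y)=\eta_{\Phi,y}(x)-\|\eta_\Phi(x)\|^2.$$

**Theorem 3.** *Let $\Phi$ be regular, $K=N^{o(1)}$ and $M\ge N^{1-o(1)}$. Then*

$$\mathbb E\left|\frac N{\log N}\,\nu_\Phi(z_1)-\psi_\Phi(z_1)\right|\longrightarrow0.\tag{3}$$

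*Suppose in addition that $K$ is fixed, $M\ge N$, the features are bounded, the posterior is a Hölder function of the features, and $\mathbb E\|\Phi(X)-\Phi(X')\|^{-a}<\infty$ for some $a>0$. Then the left side of (3) is $O(\log\log N/\sqrt{\log N})$.*

Distances do not appear in $\psi_\Phi$. To compare two embeddings, let $\eta^*$ be the posterior given the raw input, and let $\mathcal L_\Phi=\mathbb E\|\eta^*(X)-\eta_\Phi(X)\|^2$. This is the increase in the optimal Brier score caused by $\Phi$. The map $\eta\mapsto\eta_y-\|\eta\|^2$ is 3-Lipschitz on the simplex, so Theorem 3 gives the following.

**Corollary 1.** *For regular embeddings $\Phi$ and $\Psi$, possibly of different dimensions, and $K,M$ as in (3),*

$$\lim_{N\to\infty}\frac N{\log N}\,\mathbb E|\nu_\Phi(z_1)-\nu_\Psi(z_1)|=\mathbb E|\psi_\Phi(z_1)-\psi_\Psi(z_1)|\le3\big(\sqrt{\mathcal L_\Phi}+\sqrt{\mathcal L_\Psi}\big).$$

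Thus two regular embeddings that lose no label information agree at leading order, however different their neighbor lists are. If the features determine the label, then $\psi_\Phi=0$ almost surely, and Theorem 3 says only that the values are $o((\log N)/N)$.

## 4. Worst-Case Studies

We now test each hypothesis on explicit constructions.

**Large Spread.** The spread is irrelevant on the line, but it matters in the plane.

**Theorem 4.** *For every $L\ge1$ and every multiple $m$ of $9$ exceeding an absolute constant, there is a planar set of $n=m^L$ points with*

$$\Delta\le100^{Lm}\qquad\text{and}\qquad\sigma^2\ge C^{-1}\log n\,\log m.$$

For fixed $L$, this gives $\sigma=\Omega(H)$ with $\log\Delta=O(n^{1/L})$. So the condition $\log\Delta=n^{o(1)}$ cannot be relaxed to $\log\Delta\le n^\varepsilon$ for any $\varepsilon>0$.

For $m\ge L$, it gives $\sigma^2=\Omega(\log n\log\log\Delta)$, which is within a factor $O(\log\log n)$ of Theorem 2. For fixed $m$, it gives $\sigma^2=\Omega(\log n)$ at polynomial spread.

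**Lossless Embeddings.** The same obstruction can be built into one fixed embedding.

**Theorem 5.** *Let $X$ be uniform on $[0,1)$ and fix $p\ge1$. There is a bounded injective embedding $\Phi$ into $\mathbb R^2$ whose $p$th moment in (2) is finite and which has the following property. For every label distribution with $\psi_\Phi(X,Y)\ne0$ almost surely, and all $K=N^{o(1)}$ and $M\ge N^{1-o(1)}$, the convergence (3) fails.*

The identity embedding is regular and has the same posterior as $\Phi$. Hence these two lossless embeddings give values that differ at leading order.

**High Dimension.** At polynomial spread, Theorem 2 gives $\sigma=o(H)$ whenever $d\le0.45\log\log n$. This range is optimal up to the constant.

**Theorem 6.** *For every integer $q\ge3$ there are arbitrarily large sets of $n$ points with spread at most $n^7$, in dimension $d\le65q\log\log n$, in which a $1-o(1)$ fraction of the points has average exposure at most $(2/q+o(1))H$.*

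**Summary of Results.** (1) In each fixed dimension $d\ge2$, the threshold for equal exposure is $\log\Delta=n^{o(1)}$. (2) Finiteness of all moments in (2) guarantees value agreement, and no single moment does. (3) At polynomial spread, the critical dimension is $\Theta(\log\log n)$.

## 5. Conclusion

The reciprocal-rank weights of KNN-Shapley cancel the geometric bias of nearest-neighbor lists, which no single list length can do in general. This gives an asymptotic mechanism for the insensitivity reported in [1], together with the thresholds at which it fails.

Our bounds are not numerically informative for features with hundreds of coordinates. Theorem 6 shows that equal exposure in that range requires further assumptions on the data. We also leave open the exact $\log\log n$ factors in Theorem 2.

## Appendix A. Proof of Theorem 2

Put $\gamma=9^d$ and $P=33^d(1+\log_2\Delta)$, so that $A=1+\log P$. We use the standard volume bound: a $\delta$-separated subset of a ball of radius $R$ has at most $(1+2R/\delta)^d$ points.

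A maximal $1/4$-separated subset of the unit sphere gives a partition of the sphere into at most $\gamma$ cells of diameter at most $1/2$. Points $u,c\ne x$ lie in the *same cone at $x$* if the directions of $u-x$ and $c-x$ lie in the same cell. The first lemma is Stone's argument [5], with a margin.

**Lemma 1.** *If $u$ and $c$ lie in the same cone at $x$ and $\|u-x\|\le\|c-x\|$, then*

$$\|c-u\|\le\|c-x\|-\tfrac12\|u-x\|.$$

*Consequently, if $c$ is the $i$th closest point to $x$ in its cone, then $r(c,x)\ge i$. In particular, $h(x)\le\gamma H$ and $\sum_{c\ne x}r(c,x)^{-2}\le2\gamma$.*

*Proof.* Let $s=\|u-x\|\le R=\|c-x\|$. The two directions have inner product at least $7/8$, so

$$\|c-u\|^2\le R^2+s^2-\tfrac74Rs\le(R-s/2)^2.$$

Thus the $i-1$ earlier points of the cone precede $x$ in the list of $c$. Summing over cones gives the last two bounds. ∎

For $t>0$, let $V(u,t)$ count the points of $\mathcal X$ at distance less than $t$ from $u$, including $u$. Note that $r(u,x)\ge V(u,\|u-x\|)$.

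**Lemma 2.** *For every $x\in\mathcal X$, we have $\sum_{u\ne x}1/V(u,\|u-x\|/4)\le P$.*

*Proof.* At most $1+\log_2\Delta$ shells $\{u:s\le\|u-x\|<2s\}$ cover $\mathcal X\setminus\{x\}$. A maximal $s/8$-separated set splits each shell into at most $33^d$ parts of diameter less than $s/4$. If a part contains $j$ points, each of its terms is at most $1/j$. So each part contributes at most 1. ∎

Fix $c$ and $k$. Let $\rho$ be the distance from $c$ to its $k$th neighbor, and call $t(u)=\rho-\|c-u\|$ the *depth* of $u$. For $x\in B_k(c)$, define

$$\Gamma_{c,k}(x)=\{u\ne x:\ u\text{ is in the same cone at }x\text{ as }c,\ \ t(x)\le\|u-x\|\le\|c-x\|\},$$

$$W_{c,k}(x)=\sum_{u\in\Gamma_{c,k}(x)}\frac1{r(u,x)}.$$

The next lemma is the main step. It is modeled on the exponential integrability of Marcinkiewicz integrals [10], with ranks in place of volumes.

**Lemma 3.** *For every $T\ge0$, at most $2k\,e^{-T/(8A)}$ points $x\in B_k(c)$ have $W_{c,k}(x)>1+T$.*

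*Proof.* Let $u\in\Gamma_{c,k}(x)$. Lemma 1 gives $t(u)\ge t(x)+\|u-x\|/2>0$, so $u\in B_k(c)\cup\{c\}$. The triangle inequality gives $t(u)\le t(x)+\|u-x\|\le2\|u-x\|$. Hence

$$t(u)/2\le\|u-x\|\le2t(u).$$

Delete from $\Gamma_{c,k}(x)$ every $u$ with $r(u,x)>P\,V(u,\|u-x\|/4)$, and call the remainder $\Gamma'(x)$. By Lemma 2, the deleted terms contribute at most 1 to $W_{c,k}(x)$. Put $V_u=V(u,t(u)/2)$, which does not depend on $x$. Then

$$V_u\le r(u,x)\le PV_u\qquad\text{whenever }u\in\Gamma'(x).\tag{4}$$

Let $\lambda=1/(4A)$ and

$$\pi(x)=\prod_{u\in\Gamma'(x)}\Big(1+\frac\lambda{r(u,x)}\Big).$$

Order $\Gamma'(x)$ by increasing distance from $x$. Let $\pi_u(x)$ be the product of the factors preceding that of $u$, and put $f(u,x)=\lambda\pi_u(x)/r(u,x)$. Telescoping gives

$$\pi(x)=1+\sum_{u\in\Gamma'(x)}f(u,x),\qquad\pi_u(x)=1+\sum_{u'\text{ before }u}f(u',x).$$

Define $Q(u)=\sum_{x:\,u\in\Gamma'(x)}f(u,x)$ and $Q^*=\max\{1,\max_uQ(u)\}$. We claim that $Q(u)\le1/2$ for all $u$.

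Fix $u$ with $Q(u)>0$. If $u'$ precedes $u$ in $\Gamma'(x)$, then $1\le r(u,u')<r(u,x)$ by Lemma 1. Therefore, for every real $s\ge1$,

$$\Pi(s):=\sum_{\substack{x:\ u\in\Gamma'(x)\\ r(u,x)\le s}}\pi_u(x)\le s+\sum_{u':\,1\le r(u,u')\le s}Q(u')\le2Q^*s.$$

Partial summation over the range (4) yields

$$Q(u)=\lambda\left(\frac{\Pi(PV_u)}{PV_u}+\int_{V_u}^{PV_u}\frac{\Pi(s)}{s^2}\,ds\right)\le2\lambda Q^*(1+\log P)=\frac{Q^*}2.$$

Since $Q^*$ is finite, this forces $Q^*=1$ and proves the claim.

Only the $k+1$ points of $B_k(c)\cup\{c\}$ can have $Q(u)>0$. Thus

$$\sum_{x\in B_k(c)}\pi(x)\le k+\frac{k+1}2\le2k.$$

Finally, $\log(1+y)\ge y/2$ on $[0,1]$, so $\log\pi(x)\ge(W_{c,k}(x)-1)/(8A)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.*

**Reduction to crossings.** Let $\alpha_k=1/(k(k+1))$, with list lengths $j,k$ ranging over $1,\dots,n-2$. Since $1/r=1/(n-1)+\sum_{k\ge r}\alpha_k$, we have

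$$h(x)-H=\sum_k\alpha_k\,(O_k(x)-k).$$

Let $F_j(c,k)$ count the pairs $(w,x)$ with $x\in B_k(c)$, $w\notin B_k(c)\cup\{c\}$ and $r(w,x)\le j$. The points of $B_k(c)\cup\{c\}$ contribute at most $j(k+1)$ to $\sum_{x\in B_k(c)}O_j(x)$. Since $O_j-j$ sums to zero,

$$\sum_x(O_j(x)-j)(O_k(x)-k)=\sum_c\sum_{x\in B_k(c)}(O_j(x)-j)\le\sum_c\big(j+F_j(c,k)\big).$$

Apply this with $j\le k$ and use $\sum_{j\le k}j\alpha_j\alpha_k\le1$. We obtain

$$n\sigma^2\le2n+2\sum_c\sum_{j\le k}\alpha_j\alpha_kF_j(c,k).\tag{5}$$

If $d=1$, the set $B_k(c)\cup\{c\}$ consists of consecutive points. The $i$th point beyond either end contributes at most $\max\{0,j-i+1\}$ to $F_j(c,k)$. So $F_j(c,k)\le j(j+1)$, and (5) gives $\sigma^2\le2+2\sum_kk\alpha_k=2H$.

In general, let $J(w,x)$ be the sum of $\alpha_k$ over the pairs $(c,k)$ such that

$$1\le r(c,x)\le k<r(c,w)\qquad\text{and}\qquad k\ge r(w,x).\tag{6}$$

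Summing over $j$ in (5) gives

$$n\sigma^2\le2n+2\sum_{w\ne x}\frac{J(w,x)}{r(w,x)}.\tag{7}$$

Split $J=J_{\rm near}+J_{\rm far}$, where $J_{\rm near}$ collects the centers with $\|c-x\|\le\|w-x\|$.

**Near centers.** Let $q=q(w,x)$ count the points $c\notin\{w,x\}$ with $\|c-x\|\le\|w-x\|$, and write $r=r(w,x)$. Each such center contributes at most $1/\max\{r(c,x),r\}$. By Lemma 1,

$$J_{\rm near}(w,x)\le\gamma\sum_{i=1}^q\frac1{\max\{i,r\}}\le\gamma\Big(1+\log\Big(1+\frac qr\Big)\Big).$$

If $\|c-x\|\le\|w-x\|$, then $\|w-x\|\ge\|w-c\|/2$, so $r(w,x)\ge V(w,\|w-c\|/4)$. Using $\sum_{i\ge v}i^{-2}\le2/v$ and Lemma 2,

$$\sum_{w\ne x}\frac{q(w,x)}{r(w,x)^2}\le\sum_c\sum_{w\ne c}\frac2{V(w,\|w-c\|/4)}\le2nP.$$

The weights $1/r(w,x)$ sum to $nH$. Jensen's inequality therefore gives

$$\sum_{w\ne x}\frac{J_{\rm near}(w,x)}{r(w,x)}\le\gamma nH\big(1+\log(1+2P/H)\big)\le2\gamma nHA.\tag{8}$$

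**Far centers.** Fix $T\ge0$. For $x\in B_k(c)$, call $(c,k)$ *light at $x$* if $W_{c,k}(x)\le1+T$, and *heavy at $x$* otherwise.

Fix $w$, $x$ and a cone at $x$. Consider the light pairs counted by $J_{\rm far}(w,x)$ whose centers lie in this cone. If there are any, choose one, $(c,k)$, with $\|c-x\|$ largest. By (6), $\|c-w\|\ge\rho$, so the depth of $x$ in this ball satisfies $t(x)\le\|w-x\|$. Every center $c'$ of the pairs considered thus satisfies

$$t(x)\le\|w-x\|<\|c'-x\|\le\|c-x\|.$$

Hence $c'\in\Gamma_{c,k}(x)$. Each $c'$ contributes at most $1/r(c',x)$ in total, so the cone contributes at most $W_{c,k}(x)\le1+T$.

Let $\beta(x)$ be the sum of $\alpha_k$ over all pairs heavy at $x$. We have shown that $J_{\rm far}(w,x)\le\gamma(1+T)+\beta(x)$. Lemma 3 gives

$$\sum_x\beta(x)\le n\sum_k2k\alpha_ke^{-T/(8A)}\le2nHe^{-T/(8A)}.$$

Using $h\le\gamma H$ and taking $T=8A\log^+(H/A)$, we get

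$$\sum_{w\ne x}\frac{J_{\rm far}(w,x)}{r(w,x)}\le\gamma nH\big(1+T+2He^{-T/(8A)}\big)\le\gamma nH(1+T+2A).\tag{9}$$

Combining (7), (8) and (9) gives $\sigma^2\le2+2\gamma H(1+4A+T)$, which implies the theorem. ∎

## Appendix B. Proof of Theorem 3

We identify inputs with their features and drop the subscript $\Phi$. Let $v$ be a fresh validation feature. Write $z_{(j)}=(x_{(j)},y_{(j)})$ for its $j$th nearest training point, and $R_v$ for the rank of $z_1$. By exchangeability, $R_v$ is uniform on $\{1,\dots,N\}$. Define

$$G=N\,\mathbb E\Big[\frac1{R_v+1}\,\Big|\,D\Big],\qquad e_j=\mathbb E\|\eta(x_{(j)})-\eta(v)\|,$$

where $D$ includes the tags. The following lemma separates labels from geometry and does not require regularity.

**Lemma 4.** *If the feature distribution has no atoms, then*

$$\mathbb E|N\nu(z_1)-G\psi(z_1)|\le C\Big(1+\log K+\log^+\frac NM\Big)+4\sum_{j=1}^N\frac{e_j}j,$$

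*and $\sum_je_j/j=o(\log N)$.*

*Proof.* Formula (1) gives $|s_i|\le1/i$. Split the contribution of each validation point according to whether it ranks $z_1$ at most $N/M$. Bound the first part by its first moment and the second by its conditional variance. This gives

$$N\,\mathbb E\big|\nu(z_1)-\mathbb E[\nu(z_1)\mid D]\big|\le2\sum_{i\le N/M}\frac1i+\Big(\frac NM\sum_{i>N/M}\frac1{i^2}\Big)^{1/2}\le C\Big(1+\log^+\frac NM\Big).$$

Averaging over the validation label replaces $I_j$ in (1) by $\eta_{y_{(j)}}(v)$. Call the result $\bar s_i$. Jensen's inequality and exchangeability give

$$\mathbb E\big|N\,\mathbb E[\nu(z_1)\mid D]-G\psi(z_1)\big|\le\sum_{i=1}^N\mathbb E\Big|\bar s_i-\frac{\psi(z_{(i)})}{i+1}\Big|.$$

As $|\psi|\le1$, replacing $i+1$ by $i$ costs at most 1 in total. The terms with $i<K$ cost at most $2H_K$. For $i\ge K$,

$$\bar s_i-\frac{\psi(z_{(i)})}i=\frac{\psi(v,y_{(i)})-\psi(z_{(i)})}i-\sum_{j>i}\frac{\psi(v,y_{(j)})}{j(j-1)}+\frac{\|\eta(v)\|^2}N.$$

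The first term has expected absolute value at most $3e_i/i$.

Given all features and tags, the variables $\psi(v,y_{(j)})$ are independent. Their variances are at most 1, and their means are $\langle\eta(v),\eta(x_{(j)})-\eta(v)\rangle$. So the second term has expected absolute value at most

$$i^{-3/2}+\sum_{j>i}\frac{e_j}{j(j-1)}.$$

Summing over $i$ proves the inequality.

For the last claim we use Stone's approximation argument [5]. Apply Lemma 1 to the $N+1$ exchangeable points $v,x_1,\dots,x_N$, which are almost surely distinct. For every $f\ge0$,

$$\sum_j\frac{\mathbb Ef(x_{(j)})}j=\mathbb E[f(x_1)h(x_1)]\le\gamma H_N\,\mathbb Ef(x_1).$$

Choose a bounded Lipschitz $g$ with $\mathbb E\|\eta(v)-g(v)\|\le\varepsilon$. Then

$$\sum_j\frac{e_j}j\le(1+\gamma)\varepsilon H_N+\sum_j\frac{\mathbb E\|g(x_{(j)})-g(v)\|}j.$$

Almost surely, every ball around $v$ has positive probability. Hence $\max_{j\le N/\log N}\|x_{(j)}-v\|\to0$ in probability. The remaining indices have total weight $O(\log\log N)$. The last sum is therefore $o(\log N)$, and $\varepsilon$ is arbitrary. ∎

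*Proof of Theorem 3.* Regularity excludes atoms. Add two fresh tagged points $v,v'$ to the training features, obtaining a set $\mathcal X$ of $N+2$ points with $H=H_{N+1}$. In this set $r(v,x_1)\le R_v+1$, and likewise for $v'$. Expanding the square and using exchangeability,

$$H^2+\mathbb E\sigma^2(\mathcal X)=\mathbb Eh(x_1)^2\ge N(N+1)\,\mathbb E\frac1{(R_v+1)(R_{v'}+1)}\ge\mathbb EG^2.$$

Since $\mathbb EG=H-1$, it follows that

$$\mathbb E|G-\log N|\le1+\sqrt{\mathbb E\sigma^2(\mathcal X)+2H}.\tag{10}$$

Now $\log\Delta$ is at most twice the largest absolute logarithm of a pairwise distance. By (2) and a union bound, $\Pr[\log\Delta>N^\varepsilon]=O(N^{2-\varepsilon p})$ for every $p$ and $\varepsilon>0$. So $A/H\to0$ in probability.

Theorem 2 then gives $\sigma^2/H^2\to0$ in probability. By Lemma 1 this ratio is at most $\gamma$, so its mean also tends to zero. Lemma 4 and (10) prove (3).

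Under the additional assumptions, all pairwise distances exceed $N^{-3/a}$ with probability $1-O(1/N)$. Since the features are bounded, Theorem 2 gives $\mathbb E\sigma^2=O(\log N(\log\log N)^2)$.

It remains to bound $e_j$. For $t\le1$, partition the support into $O(t^{-d})$ cells of diameter at most $t$. A point whose $j$th neighbor is farther than $t$ lies in a cell with at most $j$ points. By exchangeability,

$$\Pr[\|x_{(j)}-v\|>t]=O(t^{-d}j/N).$$

If $\theta$ is the Hölder exponent, taking $t=(j/N)^{1/(d+\theta)}$ gives $e_j=O((j/N)^{\theta/(d+\theta)})$. Thus $\sum_je_j/j=O(1)$, and the rate follows from Lemma 4 and (10). ∎

## Appendix C. Proof of Theorem 4

We describe the construction in a form that also serves for Theorem 5. Let $e(i)$ be the planar unit vector at angle $60^\circ\cdot(i\bmod3)$. Any two such vectors have inner product $1$, $1/2$ or $-1/2$.

Given multiples $m_1,m_2,\dots$ of 9, map a word with digits $b_l\in\{1,\dots,m_l\}$ to the point

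$$x(b)=\sum_l100^{-(m_1+\dots+m_{l-1}+b_l)}\,e(b_l).\tag{11}$$

All words have the same length, finite or infinite. A *cluster* is the set of words with a given prefix.

**Lemma 5.** *Distinct words have distinct distances from any word $c$, and every cluster is consecutive in the list of $c$, with $c$ itself placed first. Suppose that $c$ has digit $a$ at level $l$. Consider two clusters that share its first $l-1$ digits and have next digits $b<b'$, both different from $a$. Then the cluster of $b$ comes first if and only if $a<b$ and $\langle e(a),e(b)\rangle>0$.*

*Proof.* Write $x=\sum_i\omega_i100^{-i}e(i)$, where the binary sequence $\omega$ has a single 1 in each block of $m_l$ positions. If $x$ and $x'$ first differ at position $i$, then

$$x-x'=(\omega_i-\omega_i')\,100^{-i}(e(i)+\xi),\qquad\|\xi\|\le1/99.\tag{12}$$

If $c$ agrees with both before position $i$, it is strictly closer to the one with which it agrees at $i$.

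Otherwise $c$ first differs from both at some position $j<i$. Apply (12) to $x-x'$, $x-c$ and $x'-c$. It shows that

$$\|c-x\|^2-\|c-x'\|^2=\langle x-x',\,x+x'-2c\rangle$$

has the sign of $(\omega_i-\omega_i')(\omega_j-\omega_j^c)\langle e(i),e(j)\rangle$.

In both cases the comparison is strict and depends only on the positions up to $i$. Hence a word outside a cluster compares in the same way with all of its members. For the last statement, $a>b$ is the first case and $a<b$ is the second. ∎

Let $r_m(a,b)$ and $h_m(b)$ be the ranks and exposures for one-digit words with $m$ possible digits. By Lemma 5, $r_{m_l}$ also gives the order of the clusters at level $l$. By Lemma 1, $\sum_{a\ne b}r_m(a,b)^{-2}\le C$.

**Lemma 6.** *For $m/3<b\le2m/3$, we have $h_m(b)=\frac43\log m+O(1)$ if $b\equiv1\pmod3$, and $h_m(b)=\frac56\log m+O(1)$ otherwise.*

*Proof.* Suppose that $a<b$ and $\langle e(a),e(b)\rangle>0$. By Lemma 5, $r_m(a,b)$ counts the digits $b'\in(a,b]$ with $\langle e(a),e(b')\rangle>0$. This count is $\kappa_a(b-a)+O(1)$, where $\kappa_a=1$ if $a\equiv1\pmod3$ and $\kappa_a=2/3$ otherwise. Hence

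$$\frac1{r_m(a,b)}=\frac1{\kappa_a(b-a)}+O\big((b-a)^{-2}\big).$$

Summing over these $a$, the coefficient of $\log m$ is $\frac13(1+\frac32+\frac32)=\frac43$ if $b\equiv1\pmod 3$. Otherwise it is $\frac13(1+\frac32)=\frac56$.

For every other $a\ne b$, all digits above $b$ precede $b$. So $r_m(a,b)\ge m/3$, and these terms total at most 3. ∎

*Proof of Theorem 4.* Take $L$ levels with $m_l=m$. The bound on the spread follows from (12).

Write $h=\sum_jf_j$, where $f_j(x)$ collects the centers whose first digit different from that of $x$ is at level $j$. Put $s_j=m^{L-j}$. For each $a\ne b_j$, there are $s_j$ such centers with digit $a$, and each satisfies

$$s_j\,r_m(a,b_j)\le r(c,x)<s_j\,(r_m(a,b_j)+1).$$

Consequently $f_j(x)=h_m(b_j)+O(1)$.

Now let $x$ and $x'$ differ only at level $l$, where their digits are $b$ and $b'$. For $j>l$, translation of the cluster gives $f_j(x)=f_j(x')$. For $j<l$, note that $x$ and $x'$ lie in one cluster of size $m^{L-l+1}$. Their ranks in any list differ by at most that size, so

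$$|f_j(x)-f_j(x')|\le\sum_{a\ne b_j}s_j\,\frac{m^{L-l+1}}{(s_j\,r_m(a,b_j))^2}\le Cm^{j-l+1}.$$

Summing over $j$ gives $h(x)-h(x')=h_m(b)-h_m(b')+O(1)$, uniformly in $L$.

For a uniform random word, let $g_l=\mathbb E[h\mid b_l]$. Each of the two cases of Lemma 6 covers at least $1/9$ of the digits. Hence $\operatorname{Var}g_l\ge C^{-1}\log^2m$ for large $m$. The digits are independent, so the functions $g_l-H$ are projections of $h-H$ onto mutually orthogonal subspaces. Therefore

$$\sigma^2\ge\sum_l\operatorname{Var}g_l\ge C^{-1}L\log^2m=C^{-1}\log n\log m.\qquad∎$$

## Appendix D. Proof of Theorem 5

Set $n_0=1$, $m_l=9\lceil n_{l-1}^{1/(2p)}\rceil$ and $n_l=n_{l-1}m_l$. The mixed-radix digits of $X$, numbered from 1, are independent and uniform. Define $\Phi$ by (11). It is bounded, and it is injective by (12).

Two independent words first differ at level $l$ with probability at most $1/n_{l-1}$. In that case the absolute logarithm of their distance is at most $Clm_l$. The $p$th moment in (2) is thus at most a constant multiple of $\sum_ll^pn_{l-1}^{-1/2}$, which is finite.

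Take $N=n_L$ and let $L\to\infty$. Then $L=o(\log N)$ and $\log m_L\ge(\log N)/(2p+1)$.

Condition on $x_1$, with digits $b_l$, and on a validation feature $v$. Let $u$ be the probability that a fresh feature is closer to $v$ than $x_1$ is. Then $R_v-1$ is binomial with parameters $N-1$ and $u$. Jensen's inequality and the identity $\mathbb E[N/R_v\mid x_1,v]=(1-(1-u)^N)/u$ give

$$\frac1{u+2/N}\le\mathbb E\Big[\frac N{R_v+1}\,\Big|\,x_1,v\Big]\le\min\{N,1/u\}.$$

The features $v$ that first differ from $x_1$ at level $l\le L$, with digit $a$, have probability $1/n_l$. For these, Lemma 5 gives $r/n_l\le u\le(r+1)/n_l$, where $r=r_{m_l}(a,b_l)$. They contribute between $1/(r+3)$ and $1/r$ to $\mathbb E[G\mid z_1]$. The features that agree with $x_1$ through level $L$ contribute at most 1. Hence

$$\mathbb E[G\mid z_1]=\sum_{l\le L}h_{m_l}(b_l)+O(L).$$

Condition on $b_1,\dots,b_{L-1}$. By Lemma 6, the last summand lies within $O(1)$ of each of $\frac43\log m_L$ and $\frac56\log m_L$ with probability at least $1/9$. So for large $L$, with probability at least $1/9$,

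$$\big|\mathbb E[G\mid z_1]-\log N\big|\ge\frac{\log N}{5(2p+1)}.$$

Choose $\delta>0$ with $\Pr[|\psi(z_1)|<\delta]\le1/18$. Conditional Jensen's inequality gives

$$\mathbb E\big|(G-\log N)\psi(z_1)\big|\ge\frac{\delta\log N}{90(2p+1)}.$$

The feature distribution has no atoms, so Lemma 4 applies. It shows that (3) fails along the sequence $N=n_L$. ∎

## Appendix E. Proof of Theorem 6

Let $L$ be large, $m=L^q$ and $d=\lceil64\log m\rceil$. Two independent uniform vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/4$ with probability at most $e^{-d/32}\le m^{-2}$. So there are $m$ unit vectors with pairwise distances at least $\sqrt{3/2}$. Call them *outer digits*. Add $m/L^2$ *core digits* within distance $1/100$ of the origin, spaced $1/(100m)$ apart on a segment.

With $\tau=1/(1000m)$, let $\mathcal X$ consist of all sums $\sum_{l=1}^L\tau^{l-1}b_l$, where each $b_l$ is a digit. If two words first differ at level $l$, with digits $a$ and $b$, their distance is $\tau^{l-1}(\|a-b\|+\zeta)$ with $|\zeta|\le4\tau$. It follows that

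$$n=(m+m/L^2)^L,\qquad\Delta\le3\tau^{-L}\le n^7,\qquad d\le65q\log\log n.$$

Let $\mathcal O$ be the set of words with only outer digits. Then $|\mathcal O|/n=(1+L^{-2})^{-L}\ge1-1/L$.

Fix a word $c$ and a level $l$. Put $R=(m/L^2)(m+m/L^2)^{L-l}$. Exactly $R$ words share the first $l-1$ digits of $c$ and have a core digit at level $l$. Each is strictly closer to $c$ than any $x\in\mathcal O$ that first differs from $c$ at level $l$. Indeed, after division by $\tau^{l-1}$:

- If the digit of $c$ is outer, the two distances are at most $1.02$ and at least $1.2$.
- If it is a core digit, they are at most $0.03$ and at least $0.98$.

There are at most $L^2R$ such points $x$, and their ranks are distinct and at least $R$. So they receive total weight at most $1+\log(1+L^2)$ from $c$. Summing over $c$ and $l$,

$$\sum_{x\in\mathcal O}h(x)\le nL\big(1+\log(1+L^2)\big).$$

Since $H\ge\log n\ge qL\log L$, the average exposure on $\mathcal O$ is at most $(2/q+o(1))H$ as $L\to\infty$. ∎
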